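\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{question}[equation]{Question}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\DeclareMathOperator{\codim}{codim}

\title{There are almost good infinite families of ternary toric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bell, Monahan, Satriano, Situ, and Xie ruled out good infinite families of toric codes by finding hypercubes of dimension about $\log_2 n$ in dense sets of exponents. We show that over $\F_3$ these hypercubes account for essentially all of the lost distance: at any fixed rate in $(0,1)$, the best relative minimum distance of a toric code in $n$ variables is $n^{-1+o(1)}$. The same holds over every fixed finite field of odd order if arbitrary sets of exponents are allowed. The main tool is a Brascamp--Lieb inequality for dense distributions whose hypothesis involves only subgroups of small index.
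\end{abstract}

\maketitle

\section{Introduction}

Toric codes, introduced by Hansen \cite{Han00}, are multivariate relatives of Reed--Solomon codes. Fix a prime power $q\geq3$, put $N=q-1$, and write $[N]=\{0,1,\dots,N-1\}$. A nonempty set $S\subseteq[N]^n$ determines a code $C_S$ of length $N^n$ and dimension $|S|$, whose words are the polynomials $\sum_{s\in S}a_sx^s$ over $\F_q$, viewed as functions on $(\F_q^\times)^n$. It is a \emph{toric code} when $S=P\cap\Z^n$ for an integral convex polytope $P$, and a \emph{generalized toric code} in general; see \cite{Lit11}. We write $R(S)=|S|/N^n$ for its rate and $d(S)$ for its relative minimum distance, and similarly $R(P)$ and $d(P)$. For $q=3$ the two classes of codes coincide, since every subset of $\{0,1\}^n$ is the set of lattice points of its convex hull. All logarithms in this paper have base $2$.

Soprunov and Soprunova \cite{SS10} asked whether the rate and relative distance of toric codes can both stay bounded away from zero as $n\to\infty$. Dolorfino, Horch, Jabbusch, and Martinez \cite{DHJM24} conjectured that they cannot, and this was proved by Bell, Monahan, Satriano, Situ, and Xie \cite{BMSSX24}. The obstruction is a hypercube. Let $M_0(S)$ be the largest $m$ for which $S$ contains the image of $\{0,1\}^m$ under an injective integer affine map $y\mapsto b+\sum_j y_jv_j$. Then $x^b\prod_j(x^{v_j}-c_j)$ is a nonzero codeword for all $c_j\in\F_q^\times$, and averaging over the $c_j$ gives
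\begin{equation}\label{eq:cube}
d(S)\leq(1-1/N)^{M_0(S)}.
\end{equation}
The main theorem of \cite{BMSSX24} says that, for fixed $c\in(0,1)$, the least value of $M_0(S)$ over sets with $R(S)\geq c$ is $(1+o(1))\log n$. Ternary toric codes of fixed rate therefore have relative distance at most $n^{-1+o(1)}$.

This leaves a great deal of room. The polytope $\{s\in[0,1]^n:\sum_j s_j\leq\lfloor n/2\rfloor\}$, for example, has rate about $1/2$ and relative distance $2^{-\lfloor n/2\rfloor}$. The random sets of \cite{BMSSX24} have no large hypercubes, but this gives no lower bound on their distance, because a word of small weight need not factor.

\begin{question}\label{q:main}
Are hypercubes the true obstruction? That is, does the constant in the hypercube theorem of \cite{BMSSX24} also govern the best distance of toric codes of fixed rate?
\end{question}

Our first theorem shows that over $\F_3$ the answer is yes. In terms of the block length $L=2^n$, the best minimum distance at a fixed rate is $L/(\log L)^{1+o(1)}$.

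\begin{theorem}\label{thm:ternary}
Let $q=3$ and $\epsilon>0$. For all sufficiently large $n$ there is an integral convex polytope $P_n\subseteq[0,1]^n$ with
\[
R(P_n)\geq1-n^{-\epsilon/2}\qquad\text{and}\qquad d(P_n)\geq n^{-1-\epsilon}.
\]
On the other hand, every integral convex polytope $P\subseteq[0,1]^n$ with $R(P)\geq c>0$ has $d(P)\leq2\log(2/c)/n$.
\end{theorem}

The hypercube theorem holds for arbitrary subsets of $[N]^n$. In that generality we determine the exponent over every finite field of odd order.

\begin{theorem}\label{thm:main}
Fix a prime power $q\geq3$ and $c\in(0,1)$, and let
\[
d_q(n,c):=\max\{d(S)\mid S\subseteq[q-1]^n,\ R(S)\geq c\}.
\]
Then $d_q(n,c)\geq n^{-1-o(1)}$. If $q$ is odd, then
\[
\lim_{n\to\infty}\frac{-\log d_q(n,c)}{\log n}=1.
\]
\end{theorem}

\begin{remark}
For $q\geq4$ we do not claim that our sets are the lattice points of polytopes. For even $q$, Theorem \ref{thm:main}, inequality \eqref{eq:cube}, and \cite{BMSSX24} show that $d_q(n,c)$ lies between two negative powers of $n$, but we do not determine the exponent.
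\end{remark}

The lower bounds come from an uncertainty principle which is insensitive to the characteristic. Write $\Z_N=\Z/N\Z$.

\begin{theorem}\label{thm:uncertainty}
Fix $N\geq2$ and $\epsilon>0$, let $n$ be sufficiently large, and let $\F$ be a field containing a primitive $N$th root of unity. For every $\delta\in[n^{-\log n},1]$ there is a set $\Omega$ of at most $n^{1+\epsilon}\delta N^n$ characters $\Z_N^n\to\F^\times$ with the following property. If $f\colon\Z_N^n\to\F$ is nonzero and is supported on at most $\delta N^n$ points, then $\sum_xf(x)\chi(x)\neq0$ for some $\chi\in\Omega$.
\end{theorem}

Generalized toric codes are semisimple abelian codes, a class going back to Berman \cite{Ber67}; see \cite{NK22} for recent work, and \cite{EKL17} for the link between such codes and uncertainty principles. Over $\mathbb C$, the fixed-rate problem is understood more precisely, through the comparison of $L^1$ and $L^2$ norms on spans of random characters \cite{Tal98,GMPT08}. Those arguments rely on an archimedean absolute value. The closest earlier work that transfers to finite fields is that of Cheraghchi and Indyk \cite{CI15}, who choose Walsh--Hadamard coefficients by means of linear lossless condensers, and use $k^{1+\alpha}n^{O(1/\alpha)}$ of them for $k$-sparse functions. We follow their use of linear maps. The best lower bound on $d_q(n,c)$ that we know how to derive from published constructions is $2^{-O(\log^3n)}$, by way of the extractors of \cite{Tre01,RRV02}. We prove that bound in Proposition \ref{prop:base} and use it as a base case.

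To reach the exponent $1$, we need $n^{1+o(1)}$ linear maps with small kernels which, on average, make every dense distribution nearly uniform. For distributions that are uniform on a subgroup, such maps are supplied by the subspace designs of Guruswami and Xing \cite{GX13}. We use the following dual form of their notion. For finite abelian groups $W\leq V$, put $\codim W:=\log|V/W|$.

\begin{definition}
Subgroups $H_1,\dots,H_D$ of $V$ form a \emph{$(\lambda,r)$-design} if
\[
\sum_{i=1}^D\codim(W+H_i)\leq\lambda\codim W
\]
for every subgroup $W\leq V$ with $\codim W\leq r$.
\end{definition}

Let $\HH$ denote Shannon entropy. For a random element $X$ of $V$ and $K\leq V$, let $X+K$ be its image in $V/K$, and put
\[
\Delta_K(X):=\log|V/K|-\HH(X+K),\qquad\Delta(X):=\Delta_0(X).
\]
If the design inequality holds for \emph{all} $W$, then $\sum_i\Delta_{H_i}(X)\leq\lambda\Delta(X)$ for all $X$. This is the entropy form of the discrete Brascamp--Lieb inequality \cite{Chr13}. Brascamp--Lieb inequalities were combined with subspace designs in \cite{BCDZ25} to study list recovery. For us the global hypothesis is too strong: when the $H_i$ are small, $W=0$ forces $\lambda$ to be nearly $D$. Our main technical result shows that, for dense distributions, subgroups of large index can be ignored.

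\begin{theorem}\label{thm:BL}
Fix $N\geq2$, $D\geq1$, and $\lambda\geq1$. There is a constant $C$ such that the following holds for all $g\geq2$. Let $V$ be a finite abelian group with $NV=0$, and let $H_1,\dots,H_D$ be a $(\lambda,g^C)$-design in $V$. If $\PP(X=x)\leq2^g/|V|$ for all $x$, then
\[
\sum_{i=1}^D\Delta_{H_i}(X)\leq3\lambda\,\Delta(X)+\frac Cg.
\]
\end{theorem}

The proof improves the constant in front of $\Delta(X)$ in small steps. From a distribution that nearly attains the current constant, we build a coupling of two copies of $X$ whose difference reveals unexpectedly little about $X$. The method of Kelley and Meka \cite{KM23} attributes this to subgroups of small index, where the design hypothesis gives a better constant. Testing a near-extremizer against conditioned copies of itself is in the spirit of \cite{GGMT25}.

Section \ref{sec:couplings} treats couplings, and Section \ref{sec:BL} proves Theorem \ref{thm:BL}. Section \ref{sec:extract} constructs the linear maps, and Section \ref{sec:main} deduces the remaining theorems.

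\section{Couplings of dense distributions}\label{sec:couplings}

From now on $N\geq2$ is fixed, all constants may depend on $N$, and a \emph{group} is a finite abelian group $V$ with $NV=0$. Random variables take finitely many values, and $\II$ denotes mutual information. We define $\Delta_K(X\mid Y)$ using conditional entropy. It is nonnegative, and it can only increase if we shrink $K$ or add conditioning. Having fixed coset representatives for $K$, we let $X^K\in K$ be $X$ minus the representative of $X+K$. For $K'\leq K$ the chain rule reads
\begin{equation}\label{eq:chain}
\Delta_{K'}(X\mid Y)=\Delta_K(X\mid Y)+\Delta_{K'}(X^K\mid Y,X+K),
\end{equation}
where the last term is computed in the group $K$.

The \emph{density function} of $X$ is $x\mapsto|V|\,\PP(X=x)$, and its maximum is the \emph{height} of $X$. The height does not increase on passing to $X+K$. Moreover, the height of $X^K$ conditioned on the value of $X+K$ is, on average, at most the height of $X$. We call $(X,Y)$ \emph{$g$-bounded} if the height of $X$ conditioned on the value of $Y$ has mean at most $2^g$, that is, if
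\[
\sum_y\max_x\PP(X=x,Y=y)\leq2^g/|V|.
\]
In this case $\Delta(X\mid Y)\leq g$. The pairs $(X+K,Y)$ and $(X^K,(Y,X+K))$ are then also $g$-bounded, as is $(X,Y')$ for any function $Y'$ of $Y$.

The aim of this section is the following result.

\begin{proposition}\label{prop:coupling}
There is a constant $C$ with the following property. Let $g\geq2$, let $X,X'$ be identically distributed in $V$, and suppose that $(X,X')$ has height at most $2^g$ in $V^2$. Put $h=X-X'$. Then there are a function $Y$ of $h$ and subgroups $W_y$ with $\codim W_y\leq g^C$ such that
\[
2\Delta(X)-\Delta(X\mid h)\leq\tfrac12(\ell-2t)+\tfrac12(\ell'-2t')+C/g.
\]
Here $\ell=\sum_y\PP(Y=y)\Delta_{W_y}(X\mid Y=y)$ and $t=\II(X;Y)$, and $\ell',t'$ are defined in the same way from $X'$.
\end{proposition}

We need one result from additive combinatorics, the almost-periodicity theorem in the form given by Schoen and Sisask.

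\begin{theorem}[{\cite[Theorem 5.4]{ScS16}}]\label{thm:AP}
Let $\epsilon\in(0,1)$, let $A,A'\subseteq V$ have density at least $\alpha>0$, and let $B\subseteq V$. There is a subgroup $W$ with $\codim W=O(\epsilon^{-2}\log^4(2/\epsilon\alpha))$ such that, for independent uniform $a\in A$ and $a'\in A'$,
\[
|\PP(a-a'+w\in B)-\PP(a-a'\in B)|\leq\epsilon\qquad\text{for all }w\in W.
\]
\end{theorem}

The cited theorem, applied with ambient Bohr set $V$, gives a Bohr set of rank $r$ of the stated order. This contains the common kernel of its $r$ characters, a subgroup of index at most $N^r$. Its side condition $|A'|\leq|B|$ can be arranged by complementing $B$ and, if necessary, splitting $A'$ into two nearly equal parts.

For $F\colon V\to[0,\infty)$, let $\|F\|_{(r)}$ be the largest average of $F$ on a coset of a subgroup $W$ with $\codim W\leq r$. For a function on a coset of a subgroup, we compute this after translating to that subgroup. Write $F\circ F(x)=\E_yF(y)F(x+y)$. All $L^p$ norms use the uniform probability measure. The next lemma is the sifting argument of \cite{KM23} (see also \cite{BS23}), written for functions.

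\begin{lemma}\label{l:sift}
There is a constant $C$ such that, for $g\geq2$, integers $p\geq1$, $r\geq(gp)^C$, and $F\colon V\to[0,2^g]$,
\[
\|F\circ F\|_p\leq(1+1/g)\max(1,\|F\|_{(r)})^2.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=1/(8g)$. Increasing $p$ if necessary, we may assume $p\geq\epsilon^{-2}$, so that $(1-\epsilon)^p\leq\epsilon$. We may also assume $\rho:=\|F\circ F\|_p\geq1$. Let $B=\{F\circ F>(1-\epsilon)\rho\}$.

Choose $s_1,\dots,s_p\in V$ and $u,u'\in[0,2^{gp}]$ uniformly and independently. Let $A$ and $A'$ be the sets of $x$ for which $\prod_jF(x+s_j)$ exceeds $u$ and $u'$, respectively. Then
\[
\PP(x\in A,\ x'\in A')=2^{-2gp}(F\circ F)(x-x')^p.
\]
Let $\beta$ be the density of $A\times A'$ in $V^2$, and let $\beta_0$ be the density of its subset of pairs with difference outside $B$. We have $\E\beta=2^{-2gp}\rho^p$ and $\E\beta_0\leq\epsilon\E\beta$. Hence some outcome satisfies $2\epsilon\beta-\beta_0\geq\epsilon\E\beta$, and for it $\beta\geq2^{-2gp-1}$ and $\beta_0\leq2\epsilon\beta$.

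For $C$ large enough, Theorem \ref{thm:AP} gives $W$ with $\codim W\leq r$ and $\PP(a-a'+w\in B)\geq1-3\epsilon$ for all $w\in W$. Thus $F\circ F$ has average at least $(1-4\epsilon)\rho$ on some coset of $W$. That average is at most $\E F\cdot\|F\|_{(r)}\leq\|F\|_{(r)}^2$, and $(1-4\epsilon)^{-1}\leq1+1/g$.
\end{proof}

\begin{lemma}\label{l:partition}
Let $g\geq2$ and $r\geq0$, and let $X$ have height at most $2^g$. There is a partition $V=A_0\sqcup\dots\sqcup A_s$ with $\PP(X\in A_0)\leq2^{-2g}$ such that the following holds for each $j\geq1$. The set $A_j$ lies in a coset of a subgroup $W_j$ with $\codim W_j\leq3g^2r$, and the density function $f_j$, on this coset, of $X$ conditioned on $X\in A_j$ satisfies
\[
f_j\leq2^{3g}\qquad\text{and}\qquad\|f_j\|_{(r)}\leq1+1/g.
\]
\end{lemma}
\begin{proof}
Let $f$ be the density function of $X$, and let $A$ be the set of points not yet assigned. If $\PP(X\in A)\leq2^{-2g}$, put $A_0=A$ and stop. Otherwise, start from the coset $V$ and pass to a subcoset of relative index at most $2^r$ for as long as this multiplies the average of $f1_A$ by more than $1+1/g\geq2^{1/g}$. The average stays in $[2^{-2g},2^g]$, so there are at most $3g^2$ steps. Take the intersection of $A$ with the final coset as the next part, and repeat.
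\end{proof}

Together, these lemmas show that a function with no large averages on cosets has no large averages against differences of independent dense variables.

\begin{lemma}\label{l:spread}
There is a constant $C$ with the following property. If $g\geq2$ and $F\colon V\to[0,2^g]$ satisfies $\|F\|_{(g^C)}\leq1$, then $\E F(U-U')\leq1+C/g$ for all independent $U,U'$ of height at most $2^g$.
\end{lemma}
\begin{proof}
Let $p$ be the least even integer with $p\geq3g^2$, and let $r=g^{O(1)}$ be as in Lemma \ref{l:sift} for the parameters $3g$ and $p$. Choose $C$ so that $g^C\geq3g^2r+r$. Apply Lemma \ref{l:partition} to $U$. Condition on the part $A_j$ containing $U$, and then on the coset $U'+W_j$. Discard the outcomes with $j=0$, and those in which the density function of $U'$ has average less than $2^{-2g}$ on that coset. They contribute at most $2^{1-g}$ to the expectation.

After translation, each remaining conditional expectation has the form
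\[
\E_{x,y\in W_j}a(x)b(y)F_1(x-y),
\]
where $a,b\leq2^{3g}$ are density functions on $W_j$, $\|a\|_{(r)}\leq1+1/g$, $F_1\leq2^g$, and $\|F_1\|_{(r)}\leq1$. Put $\phi(y)=\E_xa(x)F_1(x-y)$. By H\"older's inequality the expression is at most $2^{3g/p}\|\phi\|_p$. Fourier expansion and Cauchy--Schwarz give
\[
\|\phi\|_p^p\leq\sum_{\xi_1+\dots+\xi_p=0}\ \prod_{i=1}^p|\widehat a(\xi_i)||\widehat{F_1}(\xi_i)|\leq\|a\circ a\|_p^{p/2}\|F_1\circ F_1\|_p^{p/2}.
\]
By Lemma \ref{l:sift}, the conditional expectation is at most $2^{1/g}(1+1/g)^2=1+O(1/g)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
The variable $h$ has height at most $2^g$. Apply Lemma \ref{l:partition} to it with $r=(3g)^{C_0}$, where $C_0$ is the constant of Lemma \ref{l:spread}. Let $Y$ be the index of the part containing $h$, and put $W_0=V$. Write $\bar X=X+W_Y$ and $\bar X'=X'+W_Y$; given $Y$, these determine each other. With $w=\E\log|W_Y|$, we claim that
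\begin{equation}\label{eq:DV}
w-\HH(h\mid Y)\leq\II(X;X'\mid Y,\bar X)+O(1/g).
\end{equation}
If $\pi=\PP(Y=0)$, then the value $Y=0$ contributes at most $\pi\log(2^g/\pi)=O(1/g)$ to the left side. The other values contribute $\E[1_{Y\neq0}\log f_Y(h)]$.

Condition on $Y=y\neq0$ and on the value of $\bar X$. Let $U,U'$ be independent, with the resulting conditional laws of $X$ and $X'$. We use the inequality $\E_\mu\log F\leq D_{\mathrm{KL}}(\mu\|\nu)+\log\E_\nu F$, which follows from Jensen's inequality. It bounds the conditional mean of $\log f_y(h)$ by the conditional mutual information of $X$ and $X'$, plus $\log\E f_y(U-U')$.

The pairs $(X,h)$ and $(X',h)$ are $g$-bounded. Hence the heights of $U$ and $U'$, each in its coset of $W_y$, have mean at most $2^g$ over the conditioning. Outside an event of probability at most $2^{1-2g}$, both are at most $2^{3g}$. In that case Lemma \ref{l:spread}, applied in $W_y$ to a translate of $f_y/(1+1/g)$, gives $\log\E f_y(U-U')\leq O(1/g)$. On the exceptional event this logarithm is at most $3g$. This proves \eqref{eq:DV}.

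Since $Y$ is a function of $h$, we obtain
\begin{align*}
\HH(X\mid h)&=\HH(X,X'\mid Y)-\HH(h\mid Y)\\
&=\HH(X\mid Y)+\HH(X'\mid Y,\bar X')-\II(X;X'\mid Y,\bar X)-\HH(h\mid Y)\\
&\leq\HH(X\mid Y)+\HH(X'\mid Y)-\HH(\bar X'\mid Y)-w+O(1/g)\\
&=2\HH(X)-t-t'-\log|V|+\ell'+O(1/g).
\end{align*}
That is, $2\Delta(X)-\Delta(X\mid h)\leq\ell'-t-t'+O(1/g)$. As $\HH(X\mid h)=\HH(X'\mid h)$, the same holds with $\ell$ in place of $\ell'$. Average the two inequalities.
\end{proof}

\section{The local Brascamp--Lieb inequality}\label{sec:BL}

In this section we prove Theorem \ref{thm:BL}, in the following conditional form. Given $H_1,\dots,H_D\leq V$, write $\Phi(X\mid Y)=\sum_i\Delta_{H_i}(X\mid Y)$.

\begin{proposition}\label{prop:BL}
For $D\geq1$ and $\lambda\geq1$ there is $C\geq1$ such that, for every $g\geq2$, every $(\lambda,g^C)$-design $H_1,\dots,H_D$, and every $g$-bounded pair $(X,Y)$,
\[
\Phi(X\mid Y)\leq3\lambda\,\Delta(X\mid Y)+C/g.
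\]
\end{proposition}

The first lemma splits off the part of $\Phi$ that is visible modulo a subgroup of small index. It rests on the ordinary discrete Brascamp--Lieb inequality, whose short proof by doubling we include.

\begin{lemma}\label{l:split}
If $H_1,\dots,H_D$ is a $(\lambda,r)$-design and $\codim W\leq r$, then every $X$ satisfies
\[
\Phi(X)\leq\lambda\,\Delta_W(X)+\sum_i\Delta_{H_i\cap W}(X^W\mid X+W).
\]
\end{lemma}
\begin{proof}
We have $\HH(X+H_i)\geq\HH(X+W+H_i)+\HH(X+H_i\mid X+W)$. Given $X+W$, the cosets $X+H_i$ and $X^W+(H_i\cap W)$ determine each other. Therefore
\[
\Delta_{H_i}(X)\leq\Delta_{W+H_i}(X)+\Delta_{H_i\cap W}(X^W\mid X+W),
\]
and it remains to show that $\sum_i\Delta_{W+H_i}(X)\leq\lambda\Delta_W(X)$. Passing to $V/W$, we may assume that $W=0$ and that the design inequality holds for all subgroups.

Among the maximizers of $\Phi-\lambda\Delta$, take $X$ of greatest entropy. Let $X'$ be an independent copy and put $U=X+X'$. Then
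\[
\Delta(U)+\Delta(X\mid U)=2\Delta(X),\qquad\Phi(U)+\Phi(X\mid U)\geq2\Phi(X).
\]
So $U$ is also a maximizer, and $\II(U;X')=\HH(U)-\HH(X)\leq0$. It follows that the law of $X$ is invariant under differences of elements of its support, so $X$ is uniform on a coset. For such $X$, the inequality $\Phi(X)\leq\lambda\Delta(X)$ is the design inequality.
\end{proof}

Next we show that, after shrinking $W$, the groups $H_i\cap W$ again form a design.

\begin{lemma}\label{l:closure}
Let $H_1,\dots,H_D$ be a $(\lambda,r)$-design, let $\lambda'>\lambda$, and suppose that $\codim W\leq(1-\lambda/\lambda')r/2$. Then there is $W'\leq W$ with $\codim W'\leq r/2$ such that the groups $H_i\cap W'$ form a $(\lambda',r/2)$-design in $W'$.
\end{lemma}
\begin{proof}
Put $\phi(K)=\sum_i\codim(K+H_i)$. Choose $W'\leq W$ to maximize $\phi(W')-\lambda'\codim W'$ subject to $\codim W'\leq r$. Comparison with $W$ gives
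\[
-\lambda'\codim W\leq\phi(W')-\lambda'\codim W'\leq(\lambda-\lambda')\codim W',
\]
so $\codim W'\leq r/2$. If $K\leq W'$ and $\log[W':K]\leq r/2$, then maximality gives
\[
\sum_i\log[W':K+(H_i\cap W')]=\phi(K)-\phi(W')\leq\lambda'\log[W':K].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BL}]
Call $\Lambda\geq0$ \emph{admissible} if there are $\lambda'\in(\lambda,3\lambda/2]$ and $C$ such that
\begin{equation}\label{eq:adm}
\Phi(X)\leq\Lambda\Delta(X)+C/g
\end{equation}
for all $g\geq2$, all $(\lambda',g^C)$-designs of size $D$ in all groups, and all $X$ of height at most $2^g$.

This inequality can be averaged. On a $(\lambda',(2g)^C)$-design, a variable $X$ of arbitrary height $\mu$ satisfies
\begin{equation}\label{eq:avg}
\Phi(X)\leq\Lambda\Delta(X)+C/g+2Dg\,2^{-2g}\mu.
\end{equation}
Indeed, if $\mu\leq2^{2g}$ we use \eqref{eq:adm}, and otherwise we use $\Phi(X)\leq D\log\mu$. Thus, over any family of variables with mean height at most $2^g$, possibly on different designs, the mean error is $O(1/g)$. In particular, it suffices to prove that $3\lambda$ is admissible.

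Clearly $D$ is admissible, as is any number larger than an admissible one. Put $T=D+1$ and $\theta=(6TD^T)^{-1}$. We will show that if $\Lambda\in[3\lambda,D]$ is admissible, then so is $\Lambda-\theta$. Finitely many applications then finish the proof.

Let $\lambda'$ and $C$ witness the admissibility of $\Lambda$, and put $\lambda''=(\lambda+\lambda')/2\leq\Lambda/2$. Take a $(\lambda'',r)$-design with $r=g^{C'}$, where $C'$ is sufficiently large, and let $X$ have height at most $2^g$. Both $C'$ and the implied constants below may depend on $D,\lambda,\lambda',C$. Mixing the law of $X$ with the uniform law, with weight $2^{-g}$ on the latter, changes each $\Delta_K(X)$ by $O(g2^{-g})$. We may therefore assume that the density function of $X$ takes values in $[2^{-g},2^g]$. Put
\[
Z=\Delta(X),\qquad e=\max(0,\Lambda Z-\Phi(X)).
\]
By \eqref{eq:adm}, $\Phi(X)\leq\Lambda Z-e+O(1/g)$. It is thus enough to prove that $\theta Z\leq e+O(1/g)$.

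\smallskip
\noindent\emph{Step 1: a tree of couplings.}
To each word $w=i_1\cdots i_j$ in $\{1,\dots,D\}$ with $j\leq T$, we attach a coupling $(X,X')$ of two copies of $X$. Its difference $h=X-X'$ will lie in $K_w=H_{i_1}+\dots+H_{i_j}$, and it will satisfy
\begin{equation}\label{eq:height}
\PP(X=x,X'=x')\leq\frac{2^{(4j+1)g}}{|V||K_w|}.
\end{equation}
For the empty word take $X'=X$. Given the coupling for $w$, obtain the coupling $(\widetilde X,\widetilde X')$ for $wi$ by keeping the two cosets $X+H_i$ and $X'+H_i$ and resampling independently in each, according to the law of $X$ conditioned on that coset. This preserves both marginals. A product of two $H_i$-cosets contains at most $|H_i||H_i\cap K_w|$ pairs with difference in $K_w$, and each point of a coset is chosen with probability at most $2^{2g}/|H_i|$. This gives \eqref{eq:height} for $wi$.

Define the \emph{overlap} of the coupling for $w$ by
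\[
o_w=2Z-\Delta(X\mid h).
\]
Then $o_w\leq Z$, with equality for the empty word. Let bars denote images modulo $H_i$, and put $\widetilde h=\widetilde X-\widetilde X'$. We have
\begin{align*}
\HH(\widetilde X\mid\widetilde h)&\geq\HH(\bar X,\bar X')+2\HH(X\mid\bar X)-\HH(\bar h)-\log|H_i|\\
&\geq\HH(\bar X\mid h)+2\HH(X\mid\bar X)-\log|H_i|.
\end{align*}
Since $\HH(X\mid\bar X)=\log|H_i|-Z+\Delta_{H_i}(X)$, this says that
\[
o_{wi}\geq2\Delta_{H_i}(X)-\Delta_{H_i}(X\mid h).
\]
By \eqref{eq:height}, the pair $(X,h)$ is $s$-bounded, where $s=(4T+1)g$. Summing over $i$ and applying \eqref{eq:avg} with $s$ in place of $g$, we find
\begin{equation}\label{eq:growth}
\sum_io_{wi}\geq2\Phi(X)-\Lambda\Delta(X\mid h)-O(1/g)\geq\Lambda o_w-2e-O(1/g).
\end{equation}

\smallskip
\noindent\emph{Step 2: if $K_w=V$, then $o_w\leq e+O(1/g)$.}
In this case the coupling has height at most $2^s$ in $V^2$, so Proposition \ref{prop:coupling} provides $Y$ and subgroups $W_y$ with $\codim W_y\leq s^{O(1)}$. Use Lemma \ref{l:closure} to shrink each $W_y$ so that $\codim W_y\leq r/2$ and the groups $H_i\cap W_y$ form a $(\lambda',r/2)$-design in $W_y$. This can only increase $\ell$ and $\ell'$.

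Apply Lemma \ref{l:split} conditionally on each value of $Y$. The variables $X^{W_y}$, conditioned on $Y=y$ and on $X+W_y$, have mean height at most $2^s$. By \eqref{eq:chain}, the mean of $\Delta$ over them is $\Delta(X\mid Y)-\ell=Z+t-\ell$. Hence \eqref{eq:avg} gives
\[
\Lambda Z-e\leq\Phi(X)\leq\Phi(X\mid Y)\leq\lambda''\ell+\Lambda(Z+t-\ell)+O(1/g).
\]
As $\lambda''\leq\Lambda/2$, we get $\frac\Lambda2(\ell-2t)\leq e+O(1/g)$. Since $\Lambda\geq2$ and $e\geq0$, it follows that $\ell-2t\leq e+O(1/g)$. The same holds for $\ell'-2t'$, and Proposition \ref{prop:coupling} gives the claim.

\smallskip
\noindent\emph{Step 3: counting words.}
Iterating \eqref{eq:growth} and using $\Lambda\leq D$, we obtain
\[
\sum_{|w|=T}o_w\geq\Lambda^TZ-2TD^{T-1}e-O(1/g).
\]
If $K_w\neq V$, then $K_w$ lies in a subgroup of prime index at most $N$. The design inequality for that subgroup shows that $w$ uses at most $\lambda''$ distinct letters. There are at most $2^D(\Lambda/2)^T=\Lambda^T/2$ such words of length $T$, and each has $o_w\leq Z$. Step 2 applies to all other words, so
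\[
\tfrac12\Lambda^TZ\leq(D^T+2TD^{T-1})e+O(1/g).
\]
This implies $\theta Z\leq e+O(1/g)$, as required.
\end{proof}

\section{Linear maps with small kernels}\label{sec:extract}

We now amplify Proposition \ref{prop:BL} to obtain the following family of subgroups.

\begin{proposition}\label{prop:extract}
For each $\epsilon>0$ there is $C$ such that the following holds for sufficiently large $n$. There are $m\leq(\log n)^C$ and a list $\mathcal H$ of at most $n^{1+\epsilon}$ subgroups of $\Z_N^n$, each isomorphic to $\Z_N^m$, such that
\[
\E_{H\in\mathcal H}\Delta_H(X\mid Y)\leq1/\log n
\]
for every $(\log n)^2$-bounded pair $(X,Y)$.
\end{proposition}

In the language of pseudorandomness, the quotient maps form a linear strong extractor with seed length at most $(1+\epsilon)\log n$, for sources whose min-entropy is within $(\log n)^2$ of the maximum. The exponent $1$ is optimal, since fewer than $n/m$ such subgroups lie in a common proper subgroup. For linear condensers with constant seed length in a different entropy range, see \cite{Li26}.

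We first record that designs exist, by the usual random choice.

\begin{lemma}\label{l:design}
Let $k\geq2$ and $b\geq D+1$. There are automorphisms $\sigma_1,\dots,\sigma_D$ of $V=(\Z_N^b)^k$ such that the images $H_i$ of the last factor under $\sigma_i$ form a $(3k,b/2)$-design.
\end{lemma}
\begin{proof}
Take annihilators under the standard pairing. We must arrange that $\sum_i\log|U\cap H_i^\perp|\leq3k\log|U|$ whenever $\log|U|\leq b/2$.

First work over $\F_p$, for a prime $p\mid N$, and choose the $\sigma_i$ uniformly and independently. If $\dim U=u\leq b/2$, then
\[
\PP(\dim(U\cap H_i^\perp)\geq j)\leq p^{uj}p^{-bj}\leq p^{-bj/2}.
\]
So the probability that $\sum_i\dim(U\cap H_i^\perp)>3k\dim U$ for some $U$ of dimension at most $b/2$ is at most
\[
\sum_{1\leq u\leq b/2}p^{kbu}(u+1)^Dp^{-3kbu/2}\leq\sum_{1\leq u\leq b/2}2^{(D-b)u}<1.
\]

Make a successful choice for each $p\mid N$, and lift these simultaneously to automorphisms over $\Z_N$. Choose divisors $1=d_0\mid d_1\mid\dots\mid d_s=N$ with prime ratios $p_j=d_{j+1}/d_j$. For $U\leq V$, let $U_j$ be the image of $U\cap d_jV$ in $d_jV/d_{j+1}V\cong\F_{p_j}^{kb}$. Then $|U|=\prod_j|U_j|$ and $(U\cap H_i^\perp)_j\subseteq U_j\cap(H_i^\perp)_j$. Since $H_i^\perp$ is a direct summand, $(H_i^\perp)_j$ is its reduction modulo $p_j$, which is the subspace chosen above. If $\log|U|\leq b/2$, then each $U_j$ has dimension at most $b/2$, and we may sum the inequalities for the $U_j$.
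\end{proof}

The amplification uses the recursive layout of polar codes \cite{Ari09}, together with the standard device of reusing one seed on all blocks of a source.

\begin{proof}[Proof of Proposition \ref{prop:extract}]
Choose $\eta\in(0,1/10)$ with $(1+\eta)/(1-5\eta)\leq1+\epsilon$, and an integer $k$ with $k^\eta\geq10/\eta$. Put $D=\lceil9k/\eta\rceil\leq k^{1+\eta}$, and let $C_1$ be the constant of Proposition \ref{prop:BL} for $D$ and $\lambda=3k$. Set
\[
L=\log n,\quad g=L^2,\quad J=\lceil5\eta^{-1}\log L\rceil,\quad G=(2k)^JL^3,\quad b_0=\lceil2G^{C_1}\rceil+D.
\]
Then $m_0:=k^Jb_0$ is $L^{O(1)}$. Apply Proposition \ref{prop:BL} with $G\geq g$ in place of $g$. For every $b\geq b_0$ and every $g$-bounded pair, the design of Lemma \ref{l:design} satisfies
\begin{equation}\label{eq:gadget}
\E_i\Delta_{H_i}(X\mid Y)\leq\eta\,\Delta(X\mid Y)+C_1/G.
\end{equation}

\smallskip
\noindent\emph{One round.}
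Let $n'\geq m_0$. We construct a list of $D^J$ subgroups of $\Z_N^{n'}$, all isomorphic to $\Z_N^{m'}$ with $1\leq m'\leq k^{-(1-5\eta)J}n'$, over which $\Delta_H(X\mid Y)$ has mean $O(L^{-3})$ for every $g$-bounded pair.

Write $n'=k^Jb+a$ with $0\leq a<k^J$, and let $X_\varnothing$ consist of the first $k^Jb$ coordinates of $X$. Fix a design from Lemma \ref{l:design} in each of the dimensions $kb,k^2b,\dots,k^Jb$. Given a seed $(i_1,\dots,i_J)\in\{1,\dots,D\}^J$, we define $X_w$ for words $w$ of length at most $J$ in $\{1,\dots,k\}$. If $|w|=l-1$, apply the automorphism $\sigma_{i_l}^{-1}$ of the appropriate dimension to $X_w$, and cut the result into $k$ equal blocks $X_{w1},\dots,X_{wk}$.

Let $Y_w$ consist of $Y$ and the $X_v$ with $|v|=|w|$ and $v$ lexicographically before $w$. For each seed, $(X_w,Y_w)$ is $g$-bounded, and it depends only on the first $|w|$ entries of the seed. Let $z_w$ be the mean of $\Delta(X_w\mid Y_w)$ over seeds. The chain rule and \eqref{eq:gadget} give
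\[
\sum_{j=1}^kz_{wj}=z_w,\qquad\sum_{j=1}^{k-1}z_{wj}\leq\eta z_w+C_1/G.
\]
Let $\nu(w)$ count the letters of $w$ other than $k$, and put $Q_l=\sum_{|w|=l}2^{\nu(w)}z_w$. Then $Q_0\leq g$ and $Q_{l+1}\leq(1+\eta)Q_l+C_1(2k)^l/G$, so
\[
Q_J\leq(1+\eta)^Jg+C_1(2k)^J/G\leq2^{2\eta J}g+C_1L^{-3}.
\]

Let $\mathcal B$ be the set of words of length $J$ with $\nu(w)>3\eta J$. For each seed, let $H$ be the kernel of the surjective homomorphism $X\mapsto(X_w)_{w\in\mathcal B}$. By the chain rule, and since conditioning can only increase $\Delta$,
\[
\E_H\Delta_H(X\mid Y)\leq\sum_{w\in\mathcal B}z_w\leq2^{-3\eta J}Q_J\leq(1+C_1)L^{-3}.
\]
The number of words of length $J$ outside $\mathcal B$ is at least $1$ and at most $2^Jk^{3\eta J}\leq k^{4\eta J}$. As $a\leq b$, the group $H$ is free over $\Z_N$ of a rank $m'$ which is independent of the seed and satisfies $1\leq m'\leq k^{5\eta J}b$. This completes the round.

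\smallskip
\noindent\emph{Iteration.}
Start with $\Z_N^n$, and replace each subgroup in the current list by the list just constructed inside it, until the rank falls below $m_0$. If this takes $s$ rounds, then $k^{(1-5\eta)Js}\leq n$. Hence $s\leq L$, and the final list has $D^{Js}\leq n^{1+\epsilon}$ members. Since $(X^H,(Y,X+H))$ is $g$-bounded, \eqref{eq:chain} shows that the errors of the rounds add. Their sum is $O(L^{-2})$, which is at most $1/L$ for large $n$.
\end{proof}

\section{Proof of the main theorems}\label{sec:main}

Fix a field $\F$ with a primitive $N$th root of unity; characters now take values in $\F^\times$. Say that a set $\Omega$ of characters of $V$ \emph{detects weight $w$} if every nonzero $f\colon V\to\F$ supported on at most $w$ points has $\sum_xf(x)\chi(x)\neq0$ for some $\chi\in\Omega$. For real $w\geq1$, let $\kappa(V,w)$ be the least value of $|\Omega|/w$ over such sets, and put $\kappa(V)=\sup_w\kappa(V,w)$. Fourier inversion gives $\kappa(V,w)\leq1$ for $w\geq|V|$. None of the constants below depends on $\F$.

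We pass from subgroups to characters by a construction of Tanner type \cite{Tan81}; compare \cite[Section 3]{CI15}.

\begin{lemma}\label{l:tanner}
Let $0\leq g\leq\log|V|$, and let $\mathcal H$ be a list of subgroups of $V$ isomorphic to $H_0$. Suppose that every $X$ of height at most $2^g$ has $\Delta_H(X)\leq1$ for some $H\in\mathcal H$. Then $w:=2^{2-g}|H_0|\geq1$, and
\[
\kappa(V,2^{-g}|V|)\leq4\,|\mathcal H|\,\kappa(H_0,w).
\]
\end{lemma}
\begin{proof}
We claim that every nonempty $A\subseteq V$ of density at most $2^{-g}$ meets some coset of some $H\in\mathcal H$ in at least one and at most $w$ points. If not, every such coset that meets $A$ does so in more than $w$ points. Unions of translates of $A$ inherit this property, and one such union $B$ has density in $[2^{-g},2^{1-g}]$. Let $X$ be uniform on $B$. For every $H\in\mathcal H$, the variable $X+H$ takes fewer than $|B|/w\leq|V/H|/2$ values. So $\Delta_H(X)>1$, a contradiction. Taking $A$ to be a point shows that $w\geq1$.

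For each $H\in\mathcal H$, choose a smallest set $\Omega_H$ detecting weight $w$ on $H$. Let $\Omega$ consist of all extensions to $V$ of all these characters, so that
\[
|\Omega|\leq|\mathcal H|\,\kappa(H_0,w)\,w\,|V|/|H_0|=4\,|\mathcal H|\,\kappa(H_0,w)\,2^{-g}|V|.
\]
Suppose that $\sum_xf(x)\chi(x)=0$ for all $\chi\in\Omega$. Fourier inversion on $V/H$ gives $\sum_{h\in H}f(x+h)\psi(h)=0$ for all $x\in V$, $H\in\mathcal H$, and $\psi\in\Omega_H$. Thus on each coset $f$ either vanishes or has more than $w$ nonzero values. By the claim, its support is empty or has density greater than $2^{-g}$.
\end{proof}

For the small groups produced by Proposition \ref{prop:extract}, a quasipolynomial bound suffices. We obtain it from Trevisan's extractor \cite{Tre01} and the weak designs of Raz, Reingold, and Vadhan \cite{RRV02}. The latter authors prove that for all $l,u\geq1$ there are $l$-element subsets $S_1,\dots,S_u$ of a set of size $O(l^2\log(2u))$ such that
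\begin{equation}\label{eq:weak}
\sum_{i<j}2^{|S_i\cap S_j|}\leq u\qquad\text{for all }j.
\end{equation}

\begin{proposition}\label{prop:base}
We have $\kappa(\Z_N^m)\leq2^{O(\log^3(2m))}$ for all $m\geq1$.
\end{proposition}
\begin{proof}
First let $V=\F_p^m$ for a prime $p\mid N$. In any nonempty set of at most $w$ points, one point can be isolated by fixing at most $\log w$ coordinates: repeatedly fix a nonconstant coordinate to its least frequent occurring value. So the characters involving at most $\log w$ coordinates detect weight $w$. The same argument in a subspace gives
\begin{equation}\label{eq:crude}
\kappa(H,w)\leq(pm)^{\log w}\qquad\text{for all }H\leq V.
\end{equation}

Fix $g\in[0,\log|V|]$, and let $u$ be the largest integer with $p^{u-m}2^g\leq1/(4pm)$. We construct a list as in Lemma \ref{l:tanner} with $|H_0|\leq4p^2m2^g$. If $u\leq0$, the list consisting of $V$ will do, so assume $1\leq u<m$.

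By Hoeffding's inequality and a union bound, there are linear forms $\xi_v$ indexed by $v\in\{0,1\}^l$, with $l=O(\log(2m))$, such that
\[
\PP_v(\xi_v(x)=0)\leq\frac1p+\frac1{4pm}\qquad\text{for all }x\neq0.
\]
Take sets as in \eqref{eq:weak}. For each binary string $z$ indexed by their ground set, define $T_z\colon V\to\F_p^u$ by $T_z(x)=(\xi_{z|S_j}(x))_{j\leq u}$.

Let $X$ have height at most $2^g$. Fix $j$ and the bits of $z$ outside $S_j$. As $v=z|S_j$ varies, the first $j-1$ coordinates of $T_z$ involve at most $u$ linear forms in all. Let $Y$ be the list of their values at $X$. Two copies of $X$ that are conditionally independent given $Y$ coincide with probability at most $p^u\max_x\PP(X=x)\leq1/(4pm)$. Their images under a random $\xi_v$ therefore coincide with probability at most $(1+\frac1{2m})/p$. Entropy is at least the negative logarithm of the collision probability, so Jensen's inequality gives
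\[
\E_v\HH(\xi_v(X)\mid Y)\geq\log p-1/m.
\]
By the chain rule, $\HH(T_zX)>u\log p-1$ for some $z$. This $T_z$ is surjective, and its kernel $H$ has $\Delta_H(X)\leq1$. The kernels of the surjective $T_z$ thus form the required list, of size $2^{O(\log^3(2m))}$. Lemma \ref{l:tanner} and \eqref{eq:crude}, with $w\leq16p^2m$, now give $\kappa(\F_p^m)\leq2^{O(\log^3(2m))}$.

The group $\Z_N^m$ has a filtration of length at most $\log N$ whose quotients have the form $\F_p^m$. It therefore remains to show that, for any groups $K\leq V$,
\[
\kappa(V)\leq2(1+\log|K|)\,\kappa(K)\,\kappa(V/K).
\]
Given $w$, choose for each integer $0\leq j\leq\log\min(w,|K|)$ a smallest set detecting weight $2^{j+1}$ on $K$, and fix an extension to $V$ of each of its members. Multiply these extensions by the members of a smallest set detecting weight $w/2^j$ on $V/K$. In total we obtain at most $2(1+\log|K|)\kappa(K)\kappa(V/K)w$ characters.

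Let $f\neq0$ be supported on at most $w$ points. Choose $j$ so that the smallest nonempty intersection of its support with a $K$-coset has size in $[2^j,2^{j+1})$. For one of the chosen extensions $\psi$, the function $x+K\mapsto\sum_{y\in x+K}f(y)\psi(y)$ is nonzero. It is supported on at most $w/2^j$ cosets, so one of the chosen characters of $V/K$ detects it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uncertainty}]
Take the list given by Proposition \ref{prop:extract} for $\epsilon/2$. It satisfies the hypothesis of Lemma \ref{l:tanner} with $g=\log(1/\delta)\leq(\log n)^2$. Since $m\leq(\log n)^C$, Proposition \ref{prop:base} gives
\[
\kappa(\Z_N^n,\delta N^n)\leq4n^{1+\epsilon/2}\,2^{O((\log\log n)^3)}\leq n^{1+\epsilon}
\]
for sufficiently large $n$.
\end{proof}

For the matching upper bound, we run Szemer\'edi's cube argument, which also underlies \cite{BMSSX24}, inside the $2$-torsion of the group of exponents.

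\begin{proposition}\label{prop:upper}
If $q$ is odd and $S\subseteq[q-1]^n$ has $R(S)\geq c>0$, then $d(S)\leq2\log(2/c)/n$.
\end{proposition}
\begin{proof}
Regard $S$ as a subset of $\Z_N^n$, where $N=q-1$ is even. For some $s_0$, the set $S'=\{v\in\F_2^n\mid s_0+(N/2)v\in S\}$ has density at least $c$.

Suppose that $U\leq\F_2^n$ has dimension $j$ and that the set $A$ of $U$-cosets contained in $S'$ has density $\alpha\geq2(c/2)^{2^j}$ in $\F_2^n/U$. This holds for $U=0$. If $2^j\log(2/c)\leq n-j$, then $|A|\geq2$. Counting pairs of distinct elements then gives $h\neq0$ such that $A\cap(A+h)$ has density at least $\alpha^2/2$. Adjoining a lift of $h$ to $U$ gives the same hypothesis for $j+1$. Hence $S'$ contains a coset $v_0+U$ of dimension $m$, where
\[
n<2^m\log(2/c)+m\leq2^{m+1}\log(2/c).
\]
For uniform $x\in(\F_q^\times)^n$, the vector $y=(x_i^{N/2})_i$ is uniform in $\{\pm1\}^n$. The codeword $x^{s_0}y^{v_0}\sum_{v\in U}y^v$ is nonzero exactly when $y^v=1$ for all $v\in U$, which has probability $2^{-m}$.
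\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ternary} and \ref{thm:main}]
Let $N=q-1$ and $\epsilon>0$. The characters of $(\F_q^\times)^n\cong\Z_N^n$ with values in $\F_q^\times$ are the monomials $x^s$ with $s\in[N]^n$. Apply Theorem \ref{thm:uncertainty} with $\epsilon/2$ in place of $\epsilon$ and with $\delta=n^{-1-\epsilon}$, and put
\[
S=\{s\in[N]^n\mid x^{-s}\notin\Omega\}.
\]
Then $R(S)\geq1-n^{-\epsilon/2}$. By orthogonality, every $f\in C_S$ satisfies $\sum_xf(x)\chi(x)=0$ for all $\chi\in\Omega$, so $d(S)>n^{-1-\epsilon}$. Since $\epsilon$ was arbitrary, this proves the lower bound in Theorem \ref{thm:main}. When $q=3$, the convex hull $P_n$ of $S$ satisfies $P_n\cap\Z^n=S$, which proves the first part of Theorem \ref{thm:ternary}. Proposition \ref{prop:upper} supplies the upper bounds in both theorems.
\end{proof}

\end{document}
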